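\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\title{A Minimax Coding Theorem Linking Normalizing Flow Classifiers to the Information Bottleneck}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many generative classifiers consist of an invertible network (INN), shared by all classes, and a latent model, the \emph{head}. They are observed to trade likelihood against classification performance. The Information Bottleneck (IB) has been proposed to describe this, although an INN discards no information. We study the worst-case trade-off between the population losses, when the INN may be any diffeomorphism and the head comes from a family of size $m$, measured by pseudo-dimension. Let $R$ be the excess negative log-likelihood of the inputs and $D$ the excess cross-entropy of the labels.
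Firstly, consider $n$ copies of a source, with pairwise independent inputs and conditionally independent labels. Under a mild density assumption, the minimax value of $D/n$ at a fixed budget $R/n>0$ converges to the IB distortion of the source at rate $\lim (R+\log m)/n$. For heads of subexponential size, the minimax excess training loss per label converges to the optimal IB objective with the same trade-off parameter, up to a known constant.
Secondly, for one label with $K$ classes, the minimax value of $D$ is $\log\frac{K}{e(R+\log m)}+o(1)$ when $R\ge1$ and $\log K\ll R+\log m\ll K$. If also $\log m\ll R$ and the input dimension is at least $K$, one fixed Gaussian mixture attains this value. Keeping both $R$ and $D$ bounded on all tasks requires heads of size exponential in $K$, however powerful the INN is.
\end{abstract}

\section{Introduction}

The Information Bottleneck (IB) of \citet{tishby} describes how much of an input $X$ must be kept in order to predict a label $Y$. It minimizes
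\begin{equation}\label{eq:ib}
\cL_{\mathrm{IB}}=I(X;T)-\beta\, I(Y;T)
\end{equation}
over random representations $T$ of $X$. Its constrained form is the IB curve
\begin{equation}\label{eq:curve}
\Delta(r)=\inf\big\{I(X;Y)-I(T;Y)\ :\ Y-X-T\text{ is Markov},\ I(X;T)\le r\big\}.
\end{equation}

\citet{ibinn} asked whether this principle applies to normalizing flows. Their IB-INN maps the input through an invertible neural network (INN) to a Gaussian mixture with one component per class, and classifies by Bayes' rule. Its loss, obtained from Eq.~\ref{eq:ib}, is the negative log-likelihood of the input plus $\beta$ times the cross-entropy of the label. In their experiments, maximum likelihood ($\beta=1$) gives a poor classifier, and larger $\beta$ improves classification at the expense of likelihood.

This leaves two questions. Is the trade-off inherent, or would a better network or latent model remove it? And does the IB have anything to say about its shape? The second question is not settled by the derivation of the loss. Mutual information is invariant under bijections, so for $T=g(X+\text{noise})$ the value of Eq.~\ref{eq:ib} is the same for every invertible $g$.

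In this work, we answer both questions in the minimax sense. We allow the INN to be any diffeomorphism. We call the latent model the \emph{head}, and allow any family of heads of a given size $m$, where $m$ bits of parameters give size at most $m$. The family is fixed first. Both the INN and the head are then fitted to the task with unlimited data. We write $R$ and $D$ for the excess losses on the input and on the label, in nats. We find that the model behaves like a bottleneck of rate
\[
R+\log m .
\]
One nat of rate can be bought with one nat of likelihood, or with a head that is $e$ times larger. It cannot be bought with a larger INN.

Our contributions are the following. Firstly, we prove a coding theorem (Theorem~\ref{th:coding}). For tasks made of $n\to\infty$ copies of a source with pairwise independent inputs, the minimax trade-off per label is exactly the IB curve of that source, shifted by $\lim\frac1n\log m$. Secondly, we determine the minimax trade-off for a single label with $K$ classes up to $o(1)$ nats, for $R\ge1$ and $\log K\ll R+\log m\ll K$ (Theorem~\ref{th:classes}). In this range, a Gaussian mixture with fixed orthogonal means is optimal among all families with $\log m\ll R$, provided the input dimension is at least $K$. We also show that for every family of size polynomial in $K$ there is a balanced task on which maximum likelihood learns almost nothing about a highly informative label.

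\section{Related Work}

\textbf{Information Bottleneck:}
The IB curve is known to be the fundamental limit of source coding with a helper and of compression under logarithmic loss \citep{ww,ak,ht,cw}. There, the rate is the length of a message. We use the classical single-letter and random coding arguments of this literature, but our models send no message and have no rate constraint. \citet{amjad} discuss why Eq.~\ref{eq:ib} degenerates for deterministic networks. \citet{vib} train stochastic encoders with a variational bound on it, and \citet{domb} relates it to encoders regularized towards Gaussian outputs.

\noindent\textbf{Generative Classification:}
Besides the IB-INN, our setting includes the hybrid model of \citet{diglm} and FlowGMM \citep{flowgmm}. \citet{fetaya} observed the trade-off for conditional flows and attributed it to the small weight of the label in the joint likelihood. That argument concerns models which cannot fit both terms, and does not show that this situation is unavoidable. Models that condition the entire network on the class \citep[e.g.][]{zimmermann} correspond to a very large head.

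\noindent\textbf{Expressivity of Flows:}
Universality results concern a single distribution \citep{teshima,draxler}. For labelled data, the Bayes error is invariant under invertible maps \citep{theisen}. More generally, so is the law of the likelihood ratios, as is classical in the comparison of experiments and in simultaneous transport \citep{wz}. This is the closest earlier obstruction. It shows that a fixed head cannot fit every task exactly. We are not aware of earlier results that determine the resulting minimax losses or their dependence on the size of the head.

\noindent\textbf{Proof Techniques:}
Our lower bound combines two known ideas. The rate of a variational encoder splits into a marginal divergence and an index information, which is at most the logarithm of the number of data points \citep{surgery}. And a short description carries little information about a typical one of many independent samples \citep{xr,bzv}. \citet{hz} give memory lower bounds of a similar flavour for lossless compression. Our upper bounds quantize posteriors, a problem studied by \citet{bhatt} and \citet{tang}, and round distributions to multiples of a common step \citep[cf.][]{bg}.

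\section{Method}

Logarithms are natural, and $a\ll b$ means $a/b\to0$. A \emph{task} is a distribution $p(x,y)$ on $\R^d\times\cY$, with $d\ge2$ and $2\le|\cY|<\infty$, whose input density is bounded by a multiple of some smooth positive density (Assumption~\ref{as:density} in the appendix). Any dequantization noise is counted as part of $X$. We write $u(x)=p(\cdot\,|\,x)$ for the posterior vector. All proofs are in the appendix.

A \emph{model} has two parts. The first is a diffeomorphism $g$ of $\R^d$. The second is a head $h=(q,w)$, consisting of a density $q$ on $\R^d$ and a measurable map $w$ from $\R^d$ to probability vectors on $\cY$. The model's joint density is
\[
q(g(x))\,|\det J_g(x)|\; w_y(g(x)).
\]
A head given by class weights and class-conditional latent densities has this form by Bayes' rule. On a given task, the excess losses are
\begin{equation}
R=\KL\big(\mathrm{law}(g(X))\,\|\,q\big),\qquad D=\E\,\KL\big(u(X)\,\|\,w(g(X))\big).
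\end{equation}
By a change of variables, $R$ is also the divergence between the true and modelled input densities. The cross-entropy of the classifier is $\CE=H(Y|X)+D$. Up to a constant that depends only on the task, the IB-INN loss is $R+\beta D$, and $\beta=1$ is joint maximum likelihood.

A family of heads \emph{attains} $(R_0,D_0)$ on a task if for every $\eps>0$ some model with a head in the family has $R\le R_0+\eps$ and $D\le D_0+\eps$.

\subsection{The Size of a Family of Heads}

We want lower bounds that also hold for real parameters of unlimited range and precision, so we measure size by pseudo-dimension. The pseudo-dimension of a class of real functions $f$ is the VC dimension of the sets $\{(s,t):f(s)>t\}$.

\begin{definition}\label{def:size}
Let $m\ge1$ be an integer. A family $\cH$ of heads has \emph{size at most $m$} if there are a random seed $\xi$ in a standard Borel space and measurable maps $f_h$, $h\in\cH$, such that:
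\begin{enumerate}
\item[(i)] for each $h=(q,w)$, the probability vector $f_h(\xi)$ has the law of $w(Z)$ with $Z\sim q$;
\item[(ii)] the class of functions $(\xi,y)\mapsto f_h(\xi)_y$ has pseudo-dimension at most $m$.
\end{enumerate}
\end{definition}

Any family of at most $2^m$ heads has size at most $m$, however complicated the individual heads are. If $f_h(\xi)_y$ is computed from at most $t$ real parameters by at most $t$ arithmetic operations, exponentials and comparisons, the size is $O(t^4)$ \citep[Theorem 8.14]{ab}. In particular, the IB-INN heads with $K$ free means have size $K^{O(1)}$ regardless of $d$: given the mixture component, their logits are an affine image of a $K$-dimensional standard normal vector. The same holds for linear softmax classifiers on a Gaussian latent variable.

For a class $\cT$ of tasks on a common space, we define the minimax losses
\begin{align}
D^*(\cT,\rho,m)&=\inf_{\cH}\ \sup_{p\in\cT}\ \inf\{D: h\in\cH,\ g,\ R\le\rho\},\\
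\cL^*(\cT,\beta,m)&=\inf_{\cH}\ \sup_{p\in\cT}\ \inf\{R+\beta D: h\in\cH,\ g\},
\end{align}
where $\cH$ ranges over families of size at most $m$, and $\inf\emptyset=\infty$.

\subsection{From an Invertible Classifier to a Bottleneck Variable}

Our hard tasks are described by a random table $C$ with $M$ rows. A sample is produced from a random row $C_J$ and an auxiliary variable $A$ of small entropy. The next proposition turns any way of fitting these tasks into a representation of low rate.

\begin{proposition}\label{pr:converse}
Let $\cH$ have size at most $m$. Let $\bar R\ge0$ and $0<\eps\le\frac12$, and put
\[
\Lambda=\frac{\bar R+1}{\eps}\log\frac{|\cY|}{\eps},\qquad M=\lceil 4m\Lambda\rceil .
\]
Let $C_1,\dots,C_M,J,A$ be independent and finite-valued, with $J$ uniform on $\{1,\dots,M\}$, and write $C=(C_1,\dots,C_M)$. Let $(X,Y)$ be jointly distributed with them, such that its law given $C=c$ is a task. For each $c$, choose a model for this task with head in $\cH$, excess input loss $R_c\le\bar R$ and cross-entropy $\CE_c$. Then there is a variable $T$, generated from $(C,X)$ and independent randomness, with
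\[
I(C_J,A;T)\le \E R_C+\log M+H(A)+1,\qquad H(Y|T)\le\E\,\CE_C+2\eps .
\]
\end{proposition}

The intuition is as follows. The head is too small to store the table. The INN can store it, but must produce latent codes that look like samples from $q$. Choosing which of the $M$ rows is sent to a given code creates at most $\log M$ nats of dependence between the code and the content of the row. Further dependence changes the distribution of the codes, and is paid for in $R$.

\subsection{From a Stochastic Encoder to an Invertible Classifier}

In the other direction, an INN can imitate a stochastic encoder. It pays only for the mismatch of the encoder's output distribution. We derive this from classical approximation results for volume-preserving maps.

\begin{proposition}\label{pr:realize}
Fix a task and a head $(q,w)$. Let $Z\in\R^d$ be jointly distributed with $X$ and have a smooth positive density $\pi$. Suppose that $G=|\log(\pi/q)|+\max_y\log(1/w_y)$ is $\pi$-integrable. Then this head attains
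\[
\Big(\KL(\pi\|q),\ \E\,\KL\big(u(X)\|w(Z)\big)\Big).
\]
\end{proposition}

To make use of a large head, we fix a codebook of predictions and let the head store approximately how often each one is needed.

\begin{proposition}\label{pr:store}
Let $W$ be a random positive probability vector on $\cY$, such that $\log W$ lies in a fixed linear space of dimension at most $s$. Let $0<\alpha\le\frac12$ and $m\ge1$. There are $N=O(s\alpha^{-1}\log\alpha^{-1})$ possible values $w^1,\dots,w^N$ of $W$, and a family of at most $2^m$ heads, such that:
\begin{enumerate}
\item[(i)] for all $u$ and $t$, if $\Pr(\KL(u\|W)\le t)\ge\alpha$, then $\min_j\KL(u\|w^j)\le t$;
\item[(ii)] on every task, the family attains
$\big(\log(1+\frac{3N\log N}{m}),\ \E\min_j\KL(u(X)\|w^j)\big)$.
\end{enumerate}
The implied constant is absolute.
\end{proposition}

\section{Results}

\subsection{Many Labels: the Trade-Off is the IB Curve}

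Fix a task $p$ with $K$ classes, which we call the source, and let $\Delta$ be its IB curve. Let $\cT_n(p)$ consist of all tasks on $(\R^d)^n\times\{1,\dots,K\}^n$ with the following two properties. The inputs $X_1,\dots,X_n$ are pairwise independent, each with density $p(x)$. Given the inputs, the labels are independent with $Y_i\sim u(X_i)$. This is a labelling problem in which the local statistics are known and the higher-order dependence between positions has to be learned. The model acts jointly on all $n$ inputs and labels.

\begin{theorem}\label{th:coding}
Let $\frac1n\log m_n\to b\in[0,\infty)$. For every source $p$ and all $r,\beta>0$,
\begin{align}
\lim_{n\to\infty}\tfrac1n D^*\big(\cT_n(p),nr,m_n\big)&=\Delta(r+b),\label{eq:codingD}\\
\lim_{n\to\infty}\tfrac1n \cL^*\big(\cT_n(p),\beta,m_n\big)&=\inf_{r'\ge0}\big[r'+\beta\Delta(r'+b)\big].\label{eq:codingL}
\end{align}
In particular, for $b=0$ the second limit equals $\ \inf_T\big[I(X;T)-\beta I(Y;T)\big]+\beta I(X;Y)$.
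\end{theorem}

Thus the IB-INN loss does compute the IB objective, with the same $\beta$, as a minimax value. The hard tasks are typical members of a random ensemble (see the end of Appendix~\ref{app:coding}).

If $u(X)$ has no atoms, then $\Delta(r)>0$ for every $r$. Otherwise, lower semicontinuity of mutual information would give $I(u(X);u(X))\le r$, whereas this quantity is infinite. For such sources no head of size $e^{O(n)}$ removes the trade-off. This includes a Gaussian mixture with a free mean for each of the $K^n$ label vectors.

\subsection{Many Classes: a Sharp Law and an Optimal Gaussian Mixture}

In Theorem~\ref{th:coding}, part of the difficulty can come from the unknown joint prior of the labels. The lower bound in the next theorem uses a single label with a uniform prior. Let $\mathcal A_K$ be the class of all tasks on $\R^d\times\{1,\dots,K\}$, where $d\ge2$ may depend on $K$.

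\begin{theorem}\label{th:classes}
Let $K\ge2$.
\begin{enumerate}
\item[(a)] Let $\cH$ have size at most $m$ and let $L\in\{1,\dots,K\}$. There is a task with standard normal input, uniform label, and at most $L$ possible labels at each input, on which every model with head in $\cH$ satisfies
\begin{equation}\label{eq:list}
\CE\ \ge\ \log K-\frac{R+\log m+9\log K}{L}-\frac2K .
\end{equation}
\item[(b)] Let $d\ge K$. For every $B>0$ and on every task, the single head with $q(y)=1/K$ and $q(z|y)=\mathcal N(\sqrt2\,e_y,\mathbb I)$ attains
\[
\Big(B+1,\ \log\Big(\frac{K}{eB}+e\Big)\Big).
\]
Here $e_y$ is the $y$-th unit vector.
\item[(c)] Let $K\to\infty$ with $\rho\ge1$ and $\log K\ll\rho+\log m\ll K$. Then
\[
D^*(\mathcal A_K,\rho,m)=\log\frac{K}{e(\rho+\log m)}+o(1).
\]
\end{enumerate}
\end{theorem}

\subsection{Consequences for the IB-INN Loss}

\textbf{Universal heads are exponentially large:}
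On the task of part (a), $H(Y|X)\le\log L$. Suppose that a family attains $(R,D)$ on all tasks, and take $L=\lceil R+\log m+9\log K\rceil$. Then
\begin{equation}\label{eq:lower}
D\ \ge\ \log\frac{K}{e\lceil R+\log m+9\log K\rceil}-\frac2K ,
\end{equation}
which also holds trivially if $L>K$. Hence $\log m\ge Ke^{-D-2}-R-9\log K-1$. In contrast, an unrestricted discriminative network followed by a fixed softmax makes $D$ arbitrarily small, and the identity flow models the inputs of these tasks exactly. The obstruction comes from doing both with one latent space.

\noindent\textbf{Collapse for small $\beta$:}
On the task of part (a), the model that ignores the label has $R=0$ and $\CE=\log K$. Let $\beta\le L/2$. Any model with head in $\cH$ and at most this loss has $R\le\beta(\log K-\CE)$, so Eq.~\ref{eq:list} gives
\[
\log K-\CE\ \le\ \frac{2(\log m+9\log K)}{L}+\frac4K .
\]
Take $m=K^{O(1)}$, $\beta=1$ and $L=\lceil\log^2K\rceil$. Then maximum likelihood gains $O(1/\log K)$ nats over uniform guessing, while the Bayes classifier gains at least $\log K-2\log\log K-o(1)$. This happens with unlimited data, an unrestricted INN and perfect optimization.

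\noindent\textbf{Optimality of the Gaussian mixture:}
Let $d\ge K$ and $\log m+\log K\ll\rho\ll K$. By part (b) with $B=\rho-2$, the mixture with means $\sqrt2\,e_y$ achieves the value in part (c). Likewise, let $\log m+\log K\ll\beta\ll K$. Part (a) with $L=\lceil\beta\rceil$ and part (b) with $B=\beta$ give
\[
\cL^*(\mathcal A_K,\beta,m)=\beta\big(\log(K/\beta)+o(1)\big),
\]
achieved by the same mixture. In this range, no head of polynomial size improves on it in the worst case by more than $o(\beta)$.

\section{Conclusions}

We have shown that the trade-off between likelihood and classification is inherent, in the worst case, to classifiers that share one invertible network between all classes. For many labels with pairwise independent inputs it is exactly the IB curve, with rate given by the excess likelihood loss plus the logarithm of the head size. For many classes we obtained a sharp law, and a range in which the Gaussian mixture of the IB-INN is optimal.

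The lower bounds apply to every invertible architecture. Their proofs do not use invertibility, so they also apply to any encoder whose output distribution is within divergence $R$ of the latent prior. The upper bounds use arbitrary diffeomorphisms, and give no control of depth, conditioning or sample size. A particular task may be much easier than the worst case. Also, Eq.~\ref{eq:lower} is vacuous for $K=10$, so we do not claim to explain the magnitude of the trade-off measured on CIFAR10.

\appendix
\begin{center}{\LARGE\bf Appendix}\end{center}

\section{Proofs and Derivations}

\subsection{Assumptions and Cited Results}

\begin{assumption}\label{as:density}
The input density of every task satisfies $p\le c\gamma$ for some constant $c$ and some smooth positive probability density $\gamma$ on $\R^d$. Both may depend on the task.
\end{assumption}

This covers bounded densities with compact support, and any input with added Gaussian noise. We use four published results.

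\begin{description}
\item[F1] \citep{haussler}. A class of measurable $[0,1]$-valued functions of pseudo-dimension at most $m$ contains, for every probability measure and every $\eta\in(0,1]$, an $\eta$-net in $L^1$ with at most $e(m+1)(2e/\eta)^m$ elements.
\item[F2] \citep{hw,behw}. For any probability measure on $\R^s$ and $0<\alpha\le\frac12$, an independent sample of size $O(s\alpha^{-1}\log\alpha^{-1})$ meets, with positive probability, every closed half-space of measure at least $\alpha$.
\item[F3] \citep{gs}. For $d\ge2$, every smooth positive probability density on $\R^d$ is pushed to Lebesgue measure on $(0,1)^d$ by some diffeomorphism.
\item[F4] \citep[Section 1]{brenier}. For $d\ge2$, every coupling of Lebesgue measure on the unit cube with itself is a weak limit of laws of $(U,\sigma_j(U))$. Here $U$ is uniform on the cube, and the $\sigma_j$ are volume-preserving diffeomorphisms of the cube.
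\end{description}

We also use standard properties of $\Delta$. It is bounded, nonincreasing and, by time sharing, convex. Hence it is continuous on $(0,\infty)$. Finite-valued $T$ suffice in Eq.~\ref{eq:curve}, because quantizing $T$ does not increase $I(X;T)$ and can preserve $I(Y;T)$ arbitrarily well.

\subsection{Proof of Proposition~\ref{pr:converse}}

Write $k=|\cY|$, and let $\lambda$ be the law of the seed. Note that $\Lambda\ge2\log(k/\eps)\ge2\log4$.

\textbf{Reduction to finitely many heads.}
Apply F1 to the product of $\lambda$ and the uniform distribution on $\cY$, with $\eta=\eps k^{-2}e^{-\Lambda}$. This gives a net $\cH_0\subset\cH$ with
\[
\log|\cH_0|\le1+\log(m+1)+m\big(\log(2e)+\log(k^2/\eps)+\Lambda\big)\le4m+2m\Lambda\le M .
\]
Let $(g_c,h_c)$ be the model chosen for $c$, with $h_c=(q_c,w_c)$. Let $\hat h_c\in\cH_0$ be within distance $\eta$ of $h_c$. By Markov's inequality, the set
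\[
E_c=\big\{\xi:\ \max_y|f_{h_c}(\xi)_y-f_{\hat h_c}(\xi)_y|>\eps/k\big\}
\]
has $\lambda(E_c)\le k^2\eta/\eps=e^{-\Lambda}$.

\textbf{Construction of $T$.}
Condition on $C=c$. Let $W=w_c(g_c(X))$ have law $P_c$, and let $Q_c$ be the law of $f_{h_c}(\xi)$. By data processing, $\KL(P_c\|Q_c)\le R_c$. Draw $\xi'$ from the conditional law of $\xi$ given $f_{h_c}(\xi)=W$. Then $f_{h_c}(\xi')=W$ almost surely, and $\xi'$ has density $(dP_c/dQ_c)\circ f_{h_c}$ with respect to $\lambda$. Therefore
\begin{equation}\label{eq:seed}
\KL\big(\mathrm{law}(\xi'\,|\,C=c)\,\|\,\lambda\big)\le R_c .
\end{equation}
Set $T=(\hat h_C,\xi')$.

\textbf{Prediction.}
Applying data processing to the indicator of $E_c$ in Eq.~\ref{eq:seed} gives
\[
\Pr(\xi'\in E_c\,|\,C=c)\le\frac{R_c+\log2}{\Lambda}\le\frac{\eps}{\log(k/\eps)} .
\]
The probability vector $\hat W_y=(f_{\hat h_C}(\xi')_y+\eps/k)/(1+\eps)$ is a function of $T$. Outside $E_C$ we have $-\log\hat W_y\le-\log W_y+\eps$. Everywhere we have $-\log\hat W_y\le\log(k/\eps)+\eps$. Hence
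\[
H(Y|T)\le\E[-\log\hat W_Y]\le\E\,\CE_C+2\eps .
\]

\textbf{Rate.}
The pair $(J,A)$ is independent of $C$, and the rows of $C$ are independent. So
\[
I(C_J,A;\hat h_C)\le I(C_J;\hat h_C\,|\,J,A)=\frac1M\sum_{j=1}^M I(C_j;\hat h_C)\le\frac{I(C;\hat h_C)}{M}\le\frac{\log|\cH_0|}{M}\le1 .
\]
Since $(C_J,A,\hat h_C)$ is a function of $(C,J,A)$,
\[
I(C_J,A;\xi'\,|\,\hat h_C)\le I(C,J,A;\xi')\le I(C;\xi')+\log M+H(A).
\]
Finally, $I(C;\xi')\le\E\,\KL(\mathrm{law}(\xi'|C)\|\lambda)\le\E R_C$ by Eq.~\ref{eq:seed}. The chain rule completes the proof. \qed

\subsection{Proof of Proposition~\ref{pr:realize}}

\textbf{Smoothing the input density.}
Let $f=p/\gamma\le c$. Choose smooth functions $0\le f_j\le c$ converging to $f$ almost everywhere. For $\eta>0$, let $p_j$ be the density proportional to $(f_j+\eta)\gamma$. By dominated convergence,
\[
\lim_j\KL(p\|p_j)=\int p\log\frac{(1+\eta)f}{f+\eta}\le\eta .
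\]
Thus for each $\delta>0$ there is a smooth positive density $\tilde p$ with $p/\tilde p$ bounded and $\KL(p\|\tilde p)\le\delta$. By Pinsker's inequality, $\tau=\int(\tilde p-p)_+\le\sqrt\delta$.

Define $F_1(x,z)=\log(\pi(z)/q(z))$ and $F_2(x,z)=-\sum_yu_y(x)\log w_y(z)$, so that $|F_i|\le G(z)$. If a diffeomorphism $g$ pushes $\tilde p$ to $\pi$, then $|\det J_g|=\tilde p/(\pi\circ g)$, and
\[
R=\KL(p\|\tilde p)+\E F_1(X,g(X)),\qquad \CE=\E F_2(X,g(X)).
\]
It suffices to find such a $g$ with $\E F_i(X,g(X))$ close to $\E F_i(X,Z)$ for $i=1,2$.

\textbf{Adjusting the coupling.}
Let $\Gamma_0$ be the law of $(X,Z)$, and put $\Gamma_1=\min(1,\tilde p/p)\,\Gamma_0$. Its marginals are $\min(p,\tilde p)$ and some $\pi_1\le\pi$. Put $\Gamma_2=\tau^{-1}(\tilde p-p)_+\otimes(\pi-\pi_1)$, or $\Gamma_2=0$ if $\tau=0$. Then $\Gamma=\Gamma_1+\Gamma_2$ couples $\tilde p$ and $\pi$, and
\[
\frac p{\tilde p}\,\Gamma-\Gamma_0=\frac p{\tilde p}\,\Gamma_2-\Big(1-\frac p{\tilde p}\Big)_+\Gamma_0 .
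\]
Both measures on the right are carried by $\{p<\tilde p\}$. Each has mass at most $\tau$ and second marginal at most $\pi$. Hence, for every $t>0$,
\[
\Big|\int\frac p{\tilde p}F_i\,d\Gamma-\E F_i(X,Z)\Big|\le2t\tau+2\int_{\{G>t\}}G\,\pi .
\]
This is arbitrarily small if we first take $t$ large and then $\delta$ small.

\textbf{Realizing the coupling.}
By F3, there are diffeomorphisms $\psi_1,\psi_2$ pushing $\tilde p$ and $\pi$ to Lebesgue measure on the cube. Apply F4 to the image of $\Gamma$ under $\psi_1\times\psi_2$, and set $g_j=\psi_2^{-1}\circ\sigma_j\circ\psi_1$. Each $g_j$ pushes $\tilde p$ to $\pi$. Moreover,
\[
\int a(x)\,b(g_j(x))\,\tilde p(x)\,dx\ \to\ \int a(x)\,b(z)\,d\Gamma
\]
for continuous compactly supported $a$ and $b$. The marginals do not depend on $j$. So this convergence extends to bounded measurable $a$ and to $b\in L^1(\pi)$, by approximating first $b$ in $L^1(\pi)$ and then $a$ in $L^1(\tilde p)$. Each $(p/\tilde p)F_i$ is a finite sum of such products. Therefore $\E F_i(X,g_j(X))\to\int(p/\tilde p)F_i\,d\Gamma$. \qed

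\subsection{Proof of Proposition~\ref{pr:store}}

The condition $\KL(u\|W)\le t$ is a linear inequality in $\log W$. So F2 gives vectors $w^1,\dots,w^N$ satisfying (i). We may assume $N\ge2$.

Let $k=\lfloor m/\log_2N\rfloor$. For nonnegative integers $k_1,\dots,k_N$ with sum $k$, set
\[
Q(j)=\frac{k_j+1}{k+N}.
\]
The corresponding head has standard normal $q$. It divides $\R^d$ into parallel slabs of $q$-mass $Q(1),\dots,Q(N)$, and predicts $w^j$ on slab $j$. There are at most $N^k\le2^m$ such heads.

Given a task, let $j(X)$ minimize $\KL(u(X)\|w^j)$, and let $P$ be its law. If $k\ge1$, choose $k_j\ge\lfloor kP(j)\rfloor$. Then $P(j)\le(k_j+1)/k=(1+N/k)Q(j)$, and $N/k\le2N\log_2N/m$. If $k=0$, then $Q$ is uniform and $P(j)/Q(j)\le N\le N\log_2N/m$. In both cases,
\[
\KL(P\|Q)\le\log\Big(1+\frac{3N\log N}{m}\Big).
\]

Draw $Z$ from $q$ conditioned on slab $j(X)$. Its density is $fq$ for a bounded step function $f$, and $\KL(fq\|q)=\KL(P\|Q)$. Choose smooth, positive, uniformly bounded $f_i$ with $\int f_iq=1$ and $f_i\to f$ almost everywhere. Then $\KL(f_iq\|q)\to\KL(P\|Q)$. We can also couple $Z_i\sim f_iq$ with $(X,Z)$ so that $\Pr(Z_i\ne Z)\to0$. The functions $\log w$ and $f_i\log f_i$ are bounded, so Proposition~\ref{pr:realize} applies to each $Z_i$. Letting $i\to\infty$ gives (ii). \qed

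\subsection{Proof of Theorem~\ref{th:coding}}\label{app:coding}

Write $v$ for the right side of Eq.~\ref{eq:codingL}.

\textbf{Upper bound.}
Fix $\eps>0$. By continuity of $\Delta$ at $r+b>0$, there are a finite-valued encoder $P(t|x)$, positive probability vectors $w^t$ and a number $\kappa$ with
\[
I(X;T)<\kappa<r+b,\qquad \E\,\KL(u(X)\|w^T)<D_0:=\Delta(r+b)+\eps .
\]
Here $w^t$ is the law of $Y$ given $T=t$, mixed with a small amount of the uniform distribution. Write $P(t)$ for the law of $T$.

For a task in $\cT_n(p)$, draw $T_i\sim P(\cdot|X_i)$ independently given the inputs. The pairs $(X_i,T_i)$ are pairwise independent with a fixed common law. Consider the event
\begin{equation}\label{eq:typical}
\sum_i\log\frac{P(T_i|X_i)}{P(T_i)}\le n\kappa\quad\text{and}\quad\sum_i\KL(u(X_i)\|w^{T_i})\le nD_0 .
\end{equation}
The summands have finite variance because $T$ is finite-valued. By Chebyshev's inequality, the event has probability $1-O(1/n)$, uniformly over $\cT_n(p)$. Call $x^n$ good if the event has conditional probability at least $\frac12$ given $X^n=x^n$. Then $X^n$ is good with probability $1-O(1/n)$.

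Now let $T_1',\dots,T_n'$ be independent with law $P(t)$, and let $W=\bigotimes_iw^{T'_i}$. For good $x^n$, a change of measure using the first inequality in Eq.~\ref{eq:typical} gives
\[
\Pr\Big(\KL\big(\textstyle\bigotimes_iu(x_i)\,\|\,W\big)\le nD_0\Big)\ge\alpha:=\tfrac12e^{-n\kappa}.
\]
The vector $\log W$ lies in the span of the $nK$ functions $y^n\mapsto\mathbf 1[y_i=y]$. Proposition~\ref{pr:store} therefore applies with $N=O(n^2e^{n\kappa})$. On inputs that are not good, every codeword has divergence $O(n)$. So one family of size at most $m_n$ attains
\[
\big(n(\kappa-b)_++o(n),\ nD_0+O(1)\big)
\]
on all of $\cT_n(p)$. Since $(\kappa-b)_+<r$, this proves the upper bound in Eq.~\ref{eq:codingD}. The upper bound in Eq.~\ref{eq:codingL} follows from $\cL^*\le nr+\beta D^*$ by minimizing over $r>0$. Allowing $r=0$ does not lower that infimum, because $\Delta$ is nonincreasing.

\textbf{The hard tasks.}
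Let $\nu$ be a prime in $[n,2n]$. Partition $\R^d$ into $\nu$ measurable cells of $p$-probability $1/\nu$, indexed by $\Z_\nu$. Let $\bar u(j)$ be the mean of $u(X)$ in cell $j$. We can choose the partitions so that
\begin{equation}\label{eq:cells}
\E\,\|u(X)-\bar u(\mathrm{cell}(X))\|_1\to0\qquad(n\to\infty).
\end{equation}
Indeed, split the simplex into a fixed number $s$ of sets of small diameter. List their preimages under $u$ in some order, and cut this list into $\nu$ pieces of equal probability. This is possible because $X$ has no atoms. All but at most $s$ cells then lie within a single preimage.

Take $M$ as in Proposition~\ref{pr:converse}, with $m=m_n$, $|\cY|=K^n$, $\eps=\frac12$, and a bound $\bar R=O(n)$ specified below. Then $\log M=nb+o(n)$. Let the rows $C_j$ be uniform on $\Z_\nu^n$, and let $A=(A_0,A_1)$ be uniform on $\Z_\nu^2$. Set
\[
V_i=C_{J,i}+A_0+iA_1\pmod\nu,\qquad i=1,\dots,n .
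\]
Draw each $X_i$ independently from $p$ conditioned on cell $V_i$, and then draw $Y_i\sim u(X_i)$ independently.

Given $(C,J)$, each pair $(V_i,V_{i'})$ with $i\ne i'$ is uniform on $\Z_\nu^2$. So for every table $c$, the inputs are pairwise independent with marginals $p$. Their joint density is at most $\nu^n\prod_ip(x_i)$. Hence every table defines a task in $\cT_n(p)$. Without conditioning on $C$, the $V_i$ are mutually independent and uniform.

\textbf{Lower bound.}
Fix a family of size at most $m_n$. For each $c$ choose a model with $R_c\le\bar R$, and write $D_c$ for its excess cross-entropy. Since $V^n$ is a function of $(C_J,A)$, Proposition~\ref{pr:converse} gives $T$ with
\begin{equation}\label{eq:T}
I(V^n;T)\le\E R_C+nb+o(n),\qquad H(Y^n|T)\le nH(Y|X)+\E D_C+1 .
\end{equation}

Given $(C,J,A,X^n,T)$, couple each $Y_i$ maximally with a label $\hat Y_i\sim\bar u(V_i)$, independently over $i$. By Eq.~\ref{eq:cells} and Fano's inequality,
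\begin{equation}\label{eq:fano}
H(\hat Y^n|T)\le H(Y^n|T)+\sum_iH(\hat Y_i|Y_i)\le H(Y^n|T)+o(n).
\end{equation}
Given $(V^n,T)$, the $\hat Y_i$ are independent with laws $\bar u(V_i)$. Put $S_i=(T,V_1,\dots,V_{i-1})$. By independence of the $V_i$, and because conditioning reduces entropy,
\[
I(V^n;T)=\sum_iI(V_i;S_i),\qquad H(\hat Y^n|T)\ge\sum_iH(\hat Y_i|S_i,\hat Y^{i-1})=\sum_iH(\hat Y_i|S_i).
\]
The chain $\hat Y_i-V_i-S_i$ is Markov, and $(V_i,\hat Y_i)$ has the law of $(\mathrm{cell}(X),Y)$. So the kernel from $V_i$ to $S_i$ defines an admissible encoder in Eq.~\ref{eq:curve}, and
\[
H(\hat Y_i|S_i)\ge H(Y|X)+\Delta\big(I(V_i;S_i)\big).
\]
Sum over $i$, use that $\Delta$ is convex and nonincreasing, and combine with Eqs.~\ref{eq:T} and~\ref{eq:fano}. This gives
\begin{equation}\label{eq:avg}
\tfrac1n\E D_C\ \ge\ \Delta\big(\tfrac1n\E R_C+b+\delta_n\big)-\delta_n ,
\end{equation}
where $0\le\delta_n\to0$ does not depend on the family or on the models.

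For Eq.~\ref{eq:codingD}, take $\bar R=nr$. For each $c$, choose a model with $R_c\le nr$ whose $D_c$ is within $1$ of optimal. If some $c$ admits no such model, the worst-case value of the family is infinite. Eq.~\ref{eq:avg} and continuity of $\Delta$ give the lower bound.

For Eq.~\ref{eq:codingL}, the upper bound lets us consider only families with worst-case loss at most $n(v+1)$. Choose models whose loss is within $1$ of optimal, so that $\bar R=n(v+1)+1$ is valid. Eq.~\ref{eq:avg} gives
\[
\tfrac1n\E(R_C+\beta D_C)\ge v-(1+\beta)\delta_n .
\]
This proves Eq.~\ref{eq:codingL}. For $b=0$, the last statement of the theorem follows from the definition of $\Delta$. \qed

\textbf{Most tables are hard.}
Fix $\beta$. Apply the last argument to the union of a given family and an asymptotically optimal one, which has size at most $2m_n+1$. The optimal loss of the union is at most $nv+o(n)$ on every table, and at least $nv-o(n)$ on average. By Markov's inequality, it is at least $n(v-\eps)$ on all but a vanishing fraction of tables, for each $\eps>0$. The same lower bound then holds for the given family.

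\subsection{Proof of Theorem~\ref{th:classes}}

\textbf{Part (a).}
Take $\eps=1/K$ and $\bar R=K^2$ in Proposition~\ref{pr:converse}. Then $\Lambda=2K(K^2+1)\log K\le K^4$, so $M\le4mK^4$ and
\[
\log M+\log K+1\le\log m+9\log K .
\]
Identify the labels with $\Z_K$. Let the rows $C_j$ be uniform on $\Z_K^L$, let $A$ be uniform on $\Z_K$, and put $V_i=C_{J,i}+A$ for $i=1,\dots,L$. Divide $\R^d$ into $MK$ slabs of equal standard normal mass, indexed by the values of $(J,A)$. Draw $X$ from the standard normal distribution conditioned on slab $(J,A)$. Let $Y=V_U$, where $U$ is independent and uniform on $\{1,\dots,L\}$. For each table, $X$ is standard normal, $Y$ is uniform, and each input has at most $L$ possible labels.

Suppose that every table admits a model violating Eq.~\ref{eq:list}. Since $\CE\ge0$, these models have $R_c\le L\log K\le\bar R$. Let $T$ be given by Proposition~\ref{pr:converse}. Unconditionally, the $V_i$ are independent and uniform, and $U$ is independent of $(V,T)$. Therefore
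\[
I(Y;T)\le I(Y;T|U)=\frac1L\sum_iI(V_i;T)\le\frac{I(V;T)}{L}\le\frac{\E R_C+\log m+9\log K}{L}.
\]
Also $\E\,\CE_C\ge H(Y|T)-2/K=\log K-I(Y;T)-2/K$. So Eq.~\ref{eq:list} holds on average over the tables, which is a contradiction.

\textbf{Part (b).}
Let $\phi$ be the standard normal density. The head is
\begin{equation}\label{eq:gmm}
q=\phi S,\qquad S(z)=\frac1K\sum_ye^{\sqrt2z_y-1},\qquad w_y(z)=\frac{e^{\sqrt2z_y-1}}{K\,S(z)} .
\end{equation}
For a probability vector $u$, define $a_y(u)=\big(1+\frac12\log(Bu_y)\big)_+$, and set any further coordinates of $a$ to zero. Using $1+\log t\le t$ for the first inequality, we have
\begin{equation}\label{eq:a}
a_y^2\le Bu_y,\qquad 2a_y\ge2+\log(Bu_y),\qquad e^{2a_y}\le1+e^2Bu_y .
\end{equation}
Let $Z\sim\mathcal N(\sqrt2\,a,\mathbb I)$. Then $\E S(Z)=\frac1K\sum_ye^{2a_y}\le1+e^2B/K$. By Jensen's inequality and Eq.~\ref{eq:a},
\begin{align}
\E\,\KL(u\|w(Z))&=\sum_yu_y\big[\log(Ku_y)+1-2a_y\big]+\E\log S(Z)\nonumber\\
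&\le\log\frac KB-1+\log\Big(1+\frac{e^2B}{K}\Big)=\log\Big(\frac K{eB}+e\Big)=:D_B .\label{eq:DB}
\end{align}
The divergence of the law of $Z$ from $\phi$ is $\|a\|^2\le B$. Moreover, $\log S(z)\ge\frac1K\sum_y\sqrt2z_y-1$ and $a\ge0$, so $\E\log S(Z)\ge-1$.

Use this encoder with $u=u(X)$, and let $\pi$ be the marginal density of $Z$. By convexity of the divergence,
\[
\KL(\pi\|q)=\KL(\pi\|\phi)-\E\log S(Z)\le B+1 .
\]
Since $a$ is bounded, $\pi$ is smooth and positive with Gaussian tails, and $G(z)=O(1+\|z\|)$. Proposition~\ref{pr:realize} proves (b).

\textbf{Part (c).}
The lower bound is Eq.~\ref{eq:lower}, which follows from (a).

For the upper bound, put $B_0=\rho+\log m$. Fix $\delta\in(0,1)$, and let $B=(1-\delta)B_0$. We use $w$ from Eq.~\ref{eq:gmm} on $\R^K$ only to generate a codebook, so $d\ge K$ is not needed. Fix $u$, and let
\[
E_u=\{z\in\R^K:\ \KL(u\|w(z))\le D_B+1/K\}.
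\]
By Eq.~\ref{eq:DB} and Markov's inequality, $E_u$ has probability at least $1/(KD_B+1)\ge K^{-2}$ under $\mathcal N(\sqrt2\,a,\mathbb I)$, for large $K$. Under the same law, the log-likelihood ratio against $\phi$ is normal with mean $\|a\|^2\le B$ and variance $2\|a\|^2$. It exceeds $B+4\sqrt{B\log K}$ with probability at most $K^{-4}$. A change of measure gives, for every $u$,
\[
\int_{E_u}\phi\ \ge\ \alpha:=\tfrac12K^{-2}\exp\big(-B-4\sqrt{B\log K}\big).
\]

Apply Proposition~\ref{pr:store} to $W=w(Z)$ with $Z\sim\phi$ and $s=K$. Since $\log K\ll B_0$, we have $\log N\le(1-\delta/2)B_0$ for large $K$. Hence
\[
1+\frac{3N\log N}{m}\le1+3B_0\,e^{\rho-\delta B_0/2}<e^\rho
\]
for large $K$, where the last step uses $\rho\ge1$. The resulting family stays strictly within the budget $\rho$ on every task. Since $B_0\ll K$, we conclude that
\[
D^*(\mathcal A_K,\rho,m)\le D_B+\frac1K=\log\frac{K}{eB_0}-\log(1-\delta)+o(1).
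\]
Letting $\delta\to0$ completes the proof. \qed

\end{document}
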